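# A Short Convergence Proof for the Hybrid DL–WYL Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WYLDL method of Yao and Qin is a hybrid of the Dai–Liao and Wei–Yao–Liu conjugate gradient methods. We give a short, self-contained proof of its global convergence for functions with a bounded level set and a Lipschitz gradient near that set. The proof estimates the change of one potential function over one iteration. It needs no sufficient descent condition and allows every strong Wolfe–Powell parameter $\sigma<1$, in place of $\sigma<1/4$. As usual, the line search is understood to be performed along descent directions. We show that the theorem is false without this convention, and that the sufficient descent lemma in the original proof is false whenever the Dai–Liao parameter is positive.

## 1. Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard tool for large optimization problems. They originate in the work of Hestenes and Stiefel [1] on linear systems and of Fletcher and Reeves [2] on nonlinear functions. Consider the minimization of a continuous function $f:\mathbb R^n\to\mathbb R$ with gradient $g$ (the smoothness required is stated in Assumption 2). The iteration is

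$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1}$$

where $g_k=g(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm. The *strong Wolfe–Powell line search*, with parameters $0<\delta<\sigma<1$, takes a descent direction ($g_k^Td_k<0$) and returns $\alpha_k>0$ such that

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{2}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{3}$$

Global convergence means that $\liminf\|g_k\|=0$ for every infinite sequence generated by the method.

For nonconvex functions this property can fail: Powell [3] showed that the Polak–Ribière method may cycle. Gilbert and Nocedal [4] proved convergence under the sufficient descent condition $g_k^Td_k\le-c\|g_k\|^2$, provided that $\beta_k$ is nonnegative and has their Property (∗), which makes it small after short steps. Dai et al. [5] showed that descent alone is enough under (2) and (3). Yao and Qin [6] adapted the argument of [4] to their hybrid method.

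In this paper we give a simpler proof of their main result [6, Theorem 8]. Section 2 describes the method and the earlier arguments, and Section 3 contains the whole proof. Section 4, which the proof does not use, gives two examples concerning descent.

## 2. Motivations and the New Argument

Wei, Yao, and Liu [7] introduced the parameter

$$\beta_k^{\rm WYL}=\frac{1}{\|g_{k-1}\|^2}\,g_k^T\Big(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\Big). \tag{4}$$

Yao and Qin added to it the correction term of Dai and Liao [8]:

$$\beta_k=\beta_k^{\rm WYL}-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad t\ge0. \tag{5}$$

**Algorithm 1** (WYLDL method).

*Step 1.* Choose $x_1$, and set $d_1=-g_1$ and $k=1$.

*Step 2.* If $g_k=0$, stop. Otherwise obtain $\alpha_k$ by the strong Wolfe–Powell line search.

*Step 3.* Compute $x_{k+1}$ and $d_{k+1}$ from (1) and (5), increase $k$ by one, and return to Step 2.

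The analysis in [6] follows [4, 8]. It begins with sufficient descent and Property (∗). Supposing that the gradients stay away from zero, it then proceeds in four stages, with $u_k=d_k/\|d_k\|$:

1. A theorem quoted from [5] gives $\sum\|d_k\|^{-2}<\infty$.
2. It follows that $\sum\|u_k-u_{k-1}\|^2<\infty$.
3. A lemma quoted from [8] gives arbitrarily long blocks of iterations in which more than half of the steps are long.
4. On a suitable block, the iterates travel too far to remain in the level set.

The most economical version of this argument known to us is the one that Hager and Zhang [9] gave for their own method. They avoid the counting in stage 3. Instead they bound the total step length on blocks, expand the recursion for $\|d_k\|^2$ into a sum of products, and estimate the products block by block with the arithmetic–geometric mean inequality.

We keep the geometric idea of [4], that a nearly straight path in a bounded set must be short, but express it through the potential

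$$\Phi_k=\ln\|d_k\|-C\,u_k^Tx_k. \tag{6}$$

A long step can increase $\ln\|d_k\|$, but for a suitable constant $C$ it increases $Cu_k^Tx_k$ by more. Long and short steps are therefore handled by the same inequality, $\ln b\le b-1$, which takes the place of the mean inequality in [9]. No blocks, counting, or products are needed. The two series also disappear, because the limit $\|d_k\|\to\infty$ is now enough. We have not found this potential in earlier work.

## 3. Convergence Analysis

We make the same assumption as [6].

**Assumption 2.** (i) The level set $\Gamma=\{x:f(x)\le f(x_1)\}$ is bounded, say $\|x\|\le B$ on $\Gamma$.

(ii) On a neighborhood of $\Gamma$, the function $f$ is differentiable and $g$ is Lipschitz continuous with constant $L>0$.

Thus $\Gamma$ is compact, and $\|g\|\le\bar\gamma$ on $\Gamma$ for some $\bar\gamma$. Consider an infinite sequence generated by Algorithm 1. By (2), the iterates lie in $\Gamma$ and $f(x_k)$ decreases to a finite limit. By (3),

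$$d_k^Ty_k\ge(1-\sigma)|g_k^Td_k|>0. \tag{7}$$

Since no $g_k$ vanishes, global convergence can fail only if there is a $\gamma>0$ with

$$\|g_k\|\ge\gamma\qquad\text{for all }k. \tag{8}$$

The following lemma is a weak form of results of Zoutendijk [10] and Dai et al. [5], and its proof is a shortened version of theirs.

**Lemma 3.** *Suppose that Assumption 2 holds. If an infinite sequence generated by Algorithm 1 satisfies (8), then $\|d_k\|\to\infty$.*

*Proof.* Put $\varepsilon_k=-g_k^Tu_k>0$. By (7), $(1-\sigma)\varepsilon_k\le u_k^Ty_k\le L\|s_k\|$. Hence (2) gives

$$f(x_k)-f(x_{k+1})\ge\delta\varepsilon_k\|s_k\|\ge\delta(1-\sigma)\varepsilon_k^2/L,$$

so $\varepsilon_k\to0$. The vector $g_k+d_k$ is a multiple of $u_{k-1}$, and $|g_k^Tu_{k-1}|\le\varepsilon_{k-1}$ by (3). Therefore

$$\gamma^2\le g_k^T(g_k+d_k)-g_k^Td_k\le(\varepsilon_{k-1}+\varepsilon_k)(\bar\gamma+\|d_k\|),$$

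which forces $\|d_k\|\to\infty$. ∎

We now prove the convergence theorem. The case $\sigma<1/4$ is [6, Theorem 8]. The splitting (9) and the two elementary bounds after it are those used in [6, 8].

**Theorem 4.** *Suppose that Assumption 2 holds, and let $t\ge0$ and $0<\delta<\sigma<1$. Consider an infinite sequence generated by the WYLDL method, each $\alpha_k$ being obtained by the strong Wolfe–Powell line search along a descent direction $d_k$. Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose that (8) holds. Put $b_k=\beta_k^{\rm WYL}$. By (1) and (5),

$$d_k=v_k+b_kd_{k-1},\qquad v_k=-g_k-t\,\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}\,s_{k-1}. \tag{9}$$

By (3) and (7), $\|v_k\|\le\bar\gamma+2Bt\sigma/(1-\sigma)$. For the unit vector $w=g_{k-1}/\|g_{k-1}\|$ we have

$$0\le\|g_k\|-g_k^Tw=\|g_k\|-\|g_{k-1}\|-y_{k-1}^Tw\le2\|y_{k-1}\|.$$

Multiplying by $\|g_k\|/\|g_{k-1}\|^2$ gives

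$$0\le b_k\le C\|s_{k-1}\|,\qquad C=2L\bar\gamma/\gamma^2. \tag{10}$$

Let $q_k=b_k\|d_{k-1}\|/\|d_k\|\ge0$. Dividing (9) by $\|d_k\|$ and using Lemma 3, we obtain

$$|1-q_k|\le\|u_k-q_ku_{k-1}\|=\|v_k\|/\|d_k\|\to0. \tag{11}$$

Thus $q_k\to1$ and $u_k-u_{k-1}\to0$. In particular, $b_k>0$ for large $k$.

Define $\Phi_k$ by (6). Since $\|d_k\|/\|d_{k-1}\|=b_k/q_k$ and $u_{k-1}^T(x_k-x_{k-1})=\|s_{k-1}\|$, for large $k$ we have

$$\Phi_k-\Phi_{k-1}=\big(\ln b_k-C\|s_{k-1}\|\big)-\ln q_k-C(u_k-u_{k-1})^Tx_k. \tag{12}$$

By (10), the first term is at most $\ln b_k-b_k\le-1$. The other two terms tend to zero. Hence $\Phi_k\to-\infty$. But $\Phi_k\ge\ln\|d_k\|-CB\to+\infty$ by Lemma 3, a contradiction. ∎

The same proof covers the usual restart safeguard.

**Corollary 5.** *Suppose that Assumption 2 holds, and let $t\ge0$ and $0<\delta<\sigma<1$. In Algorithm 1, replace $d_k$ by $-g_k$ whenever $g_k^Td_k\ge0$. Then the line search can always be carried out, and either the method stops at a stationary point or $\liminf\|g_k\|=0$.*

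*Proof.* If $x_k\in\Gamma$ and $g_k^Td_k<0$, the function $f(x_k+\alpha d_k)-f(x_k)-\delta\alpha g_k^Td_k$ is negative for small $\alpha>0$ and positive for large $\alpha$. A minimizer $\alpha_k>0$ satisfies (2), so $x_{k+1}\in\Gamma$. It also satisfies $g_{k+1}^Td_k=\delta g_k^Td_k$, which gives (3). At a restart, $g_k+d_k=0$ is still a multiple of $u_{k-1}$, and we take $v_k=-g_k$ and $b_k=0$. The proofs of Lemma 3 and Theorem 4 then apply unchanged. ∎

## 4. Examples

The line search requires descent directions, and [6, Lemma 3] asserts that for $\sigma<1/4$ they are produced automatically, even with sufficient descent.

For $t=0$ this is correct [11], by the induction of Al-Baali [12]. Indeed, $\rho_k=-g_k^Td_k/\|g_k\|^2$ then satisfies $\rho_1=1$ and $|\rho_k-1|\le2\sigma|\rho_{k-1}|$, so $|\rho_k-1|\le2\sigma/(1-2\sigma)<1$.

For $t>0$, only the lower bound $\rho_k\ge1-2\sigma\rho_{k-1}$ remains. It cannot be iterated without an upper bound on $\rho_{k-1}$, so the passage from (29) to (30) in [6] is not valid. A similar obstruction for the Fletcher–Reeves method in vector optimization is described in [13]. Our first example shows that the lemma itself fails. In both examples, $t>0$ and $0<\delta<\sigma<1/4$ are arbitrary.

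**Example 6** (descent can be lost). Let $n=1$ and $a=(2+t-2\sigma)/(2\sigma t)>0$. Let $f'$ be the continuous function that equals $x$ for $x\ge-1/\sigma$ and has slope $1/a$ for $x\le-1/\sigma$. Then $f$ is strongly convex and satisfies Assumption 2. Let $x_1<x_2<x_3$ be the points at which

$$g_1=-\sigma^{-2},\qquad g_2=-\sigma^{-1},\qquad g_3=1.$$

Here $s_1/y_1=a$, $s_2/y_2=1$, $\beta_2^{\rm WYL}=0$, and $\beta_3^{\rm WYL}=2\sigma^2$. So (1) and (5) give

$$d_1=\frac1{\sigma^2},\qquad d_2=\frac{1+ta}{\sigma}=\frac{2+t}{2\sigma^2},\qquad d_3=-(1+t)+2\sigma^2d_2=1.$$

The first two steps have $\alpha_k>0$ and satisfy (3). They also satisfy (2), because $f(x_{k+1})-f(x_k)=\frac12(1\pm\sigma)g_ks_k\le\delta g_ks_k$. However, $g_3d_3=1>0$. By convexity no $\alpha_3>0$ satisfies (2), so the method cannot continue without a safeguard such as that of Corollary 5.

One might try to read [6, Theorem 8] more broadly, by accepting any $\alpha_k>0$ that satisfies (2) and (3), even along an ascent direction. The next example shows that the statement then becomes false.

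**Example 7** (ascent steps must be excluded). We construct a sequence in $\mathbb R^2$ and then fit a function to it.

Place $x_k,g_k,d_k$ $(k\le3)$ from Example 6 on the first coordinate axis. For $k\ge4$, choose a unit vector $g_k\perp d_{k-1}$ with $g_k^Tg_{k-1}\le0$. The correction term in (5) then vanishes, whatever the step lengths, and

$$\beta_k=1+|g_k^Tg_{k-1}|,\qquad g_k^Td_k=-1,\qquad\|d_k\|^2=1+\beta_k^2\|d_{k-1}\|^2\ge2.$$

Since $g_k$ and $u_{k-1}$ form an orthonormal basis, $(g_k^Tg_{k-1})^2=1-\|d_{k-1}\|^{-2}\ge1/2$ for $k\ge5$. For these $k$ we get $\beta_k\ge3/2$, and hence $S=\sum_{k\ge4}\|d_k\|^{-1}<\infty$. As in (11), $\|u_k-u_{k-1}\|\le2/\|d_k\|$ for $k\geq4$, so $u_k$ converges to a unit vector.

Define $f_1=0$ and $f_{k+1}=f_k+\delta\alpha_kg_k^Td_k$. Since $g_3^Td_3=1$, we can take $\alpha_3>0$ so large that $f_4\ge2+2S$. For $k\ge4$, choose $\alpha_k$ with $1\le\alpha_k\|d_k\|\le2$ so that $x_{k+1}$ differs from all earlier points. Then $f_k\ge2$ for $k\ge4$. Also $\|x_k\|\to\infty$, because the steps have length at least one and their directions converge.

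We can therefore choose a locally finite family of disjoint closed balls, centered at the points $x_k$, with radii at most one. Let $\chi_k:\mathbb R^2\to[0,1]$ be smooth, supported in the $k$th ball, and equal to one near $x_k$. Set

$$f(x)=1+\sum_{k\ge1}\chi_k(x)\big(f_k-1+g_k^T(x-x_k)\big).$$

This function is smooth, with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. Outside the first three balls $f\ge1>f(x_1)$, so Assumption 2 holds. Relations (1)–(5) hold at every iteration, yet $\|g_k\|=1$ for all $k\ge3$.
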